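# On greedy and optimal search directions in a wide region of centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm and Zhang proved an $\mathcal O(\sqrt nL)$ iteration bound for a primal-dual interior point method in which the search direction $p$ is largely free. The main restriction is a bound $\|p\|\le\kappa\|v\|$ in the $v$-space. We determine how much can be gained within this restriction, for fixed parameters of the central region and its neighborhood.

Suppose that $\kappa\ge2$ and that each iteration takes the longest step into the neighborhood that any direction obeying the bound permits. Then halving the duality gap takes $\Theta(1+\sqrt n/\kappa)$ iterations in the worst case. For the best sequence of such directions the worst case is only $\Theta(1+\log n/\log\kappa)$, provided that the region is wider than the central path and $\kappa$ exceeds a constant depending on its width. That many iterations even lead from any point of the region to an exact optimal solution. The fast sequence is constructed from an optimal solution, so it is an existence result and not a faster algorithm.

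**Key words:** Linear programming, primal-dual interior point method, central region, search direction, lower bound.

## 1. Introduction

We study the dual pair of linear programs

$$\text{(P)}\quad\min\{c^{\mathrm T}x\mid Ax=b,\ x\ge0\},\qquad\text{(D)}\quad\max\{b^{\mathrm T}y\mid A^{\mathrm T}y+s=c,\ s\ge0\},$$

with $x,s\in\Re^n$ and $n\ge2$. The set $\mathcal F$ of feasible pairs $z=(x,s)$ is assumed to contain a positive pair. Each $z\in\mathcal F$ has a duality gap $g(z)=x^{\mathrm T}s$ and an image $v(z)$ in the $v$-space, given by $v_i=\sqrt{x_is_i}$.

Sturm and Zhang [16] replaced the central path by a central region $\mathcal C(\theta)$, which is the path itself for $\theta=1$ and widens as $\theta$ decreases. Their $\mathcal O(\sqrt nL)$ bound holds for every choice of directions $p$ that point into this region steeply enough and satisfy $\|p\|\le\kappa\|v\|$ for a constant $\kappa$. They left the choice open on purpose. Their implementation searches a two-parameter family of directions for a long step.

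This raises two questions. What would be gained by searching *all* directions with $\|p\|\le\kappa\|v\|$ for the longest step, at no charge? And how good is the best sequence of such directions? We obtain the following answers, with constants that depend on the parameters of the neighborhood.

- **Greedy directions do not improve on $\sqrt n$.** For $\kappa\ge2$, the exhaustive search needs $\Theta(1+\sqrt n/\kappa)$ iterations in the worst case to halve the gap (Theorem 5.1). The search is constrained only by the norm bound and by the neighborhood.
- **Optimal directions are exponentially better.** Let $\theta<1$, and let $n^{1/(2K)}$ exceed a constant depending on $\theta$. Then $K$ iterations with $\kappa=\mathcal O(n^{1/(2K)})$ lead from any point of $\mathcal C(\theta)$ to an optimal solution (Theorem 3.1). This order of $\kappa$ is necessary even for halving the gap (Theorem 4.1). In particular, from any start in $\mathcal C(\theta)$, the algorithm of [16] has an execution with $\mathcal O(\log n)$ iterations that meets all its conditions on directions and steps (Corollary 3.1).
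- **The width of the region is essential.** For $\theta=1$, even the best sequence needs $\Omega(\sqrt n/\kappa)$ iterations in the worst case to halve the gap (Theorem 4.2).

Thus $K$ greedy iterations require $\kappa K$ to be of order $\sqrt n$, while for $K$ optimal iterations the relevant quantity is $\kappa^K$.

Section 1.1 recalls the method and Section 1.2 discusses earlier work. Section 2 contains the geometric lemmas. The fast sequences are constructed in Section 3. Section 4 introduces the linear programs behind all our lower bounds, and Section 5 analyzes the greedy algorithm on them.

As for notation, $e$ is the all-one vector, $e_i$ is a unit vector and $\|\cdot\|$ is the Euclidean norm. Inequalities and maxima of vectors are componentwise. We abbreviate $v(z)$, $v(\hat z)$ and $v(z^k)$ to $v$, $\hat v$ and $v^k$. A pair $z$ is said to lie in a subset of the $v$-space if $v(z)$ does.

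### 1.1. The central region method

The map $z\mapsto v(z)$ is a diffeomorphism from the positive part of $\mathcal F$ onto the positive orthant [9]. We write $z[f]$ for the pair with image $f$. For $0<\theta\le1$ and $0\le\beta<1$, let

$$\mathcal C(\theta)=\{v\mid v\ge\theta\|v\|e/\sqrt n\}.$$

The closed cone $\mathcal N(\theta,\beta)$ consists of the origin and all $v\ge0$ whose angle with $\mathcal C(\theta)$ has tangent at most $\beta\theta/\sqrt{n-\theta^2}$. We admit the limiting case $\mathcal N(\theta,0)=\mathcal C(\theta)$. By [16, Theorem 2.1],

$$\mathcal N(\theta,\beta)\subseteq\mathcal C(\theta_\beta),\qquad\theta_\beta=\frac{(1-\beta)\theta}{\sqrt{1+\beta^2\theta^2/(n-\theta^2)}}\ \ge\ \theta_*:=\frac{(1-\beta)\theta}{\sqrt2}.\tag{1}$$

Consider a step from a positive $z\in\mathcal F$ to a pair $\hat z\in\mathcal F$ with a smaller gap. With $D=\operatorname{diag}(\sqrt{x_i/s_i})$, its *length* $t$ and its *direction* $p$ are defined by

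$$g(\hat z)=(1-t)g(z),\qquad tp=D^{-1}(\hat x-x)+D(\hat s-s).$$

Then $v^{\mathrm T}p=-\|v\|^2$, and the arithmetic-geometric mean inequality gives $\hat v\le v+tp/2$. Let $t^*$ be the largest feasible step length in this direction. Let $t(\theta,\beta)\le t^*$ be the largest length up to which the ray remains in $\mathcal N(\theta,\beta)$. Finally, put $t_L=\min\{\tau\ge0\mid v+\tau p\in\mathcal C(\theta)\}$.

The *generic algorithm* [16, Algorithm 1] accepts any step with

$$t_L<1,\qquad t\ge\tfrac12t(\theta,\beta),\qquad\hat v\in\mathcal N(\theta,\beta).$$

For fixed $\theta$ and $\beta>0$, its $\mathcal O(\sqrt nL)$ bound [16, Theorem 4.1] is proved under the conditions

$$\|p\|=\mathcal O(\|v\|),\qquad t_L=\mathcal O(1/\sqrt n).\tag{2}$$

The second condition holds trivially when $v\in\mathcal C(\theta)$.

### 1.2. Earlier work

Todd and Ye [17] proved an $\Omega(n^{1/3})$ lower bound for long-step methods that use the standard primal-dual directions. Redundant Klee–Minty cubes force nearly $\sqrt n$ iterations on methods that stay close to the central path [5, 13]. The bounds of Nesterov and Todd [15] concern steps that are short in the Hessian norm. None of these results covers freely chosen long steps in a wide neighborhood.

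Allamigeon, Benchimol, Gaubert and Joswig [2] do cover such steps. They show that a polygonal curve in $\mathcal C(\theta)$ may need exponentially many segments to traverse a huge range of gaps; see [3] for the resulting theory of straight line complexity. Counting segments gives no bound for a single halving, however. By Lemma 2.1 below, the chord between two central points whose gaps differ by a factor two lies in $\mathcal C(1/\sqrt2)$. A recent algorithm [7] in fact reduces the gap by a constant factor per iteration, by solving a nonlinear problem each time. It is the norm bound in (2) that makes one halving difficult.

Directions are optimized for step length in the plane searches of [1, 8] and in Gondzio's correctors [6]. The closest relative of our greedy step is the trust region step of Lan, Monteiro and Tsuchiya [10]. Dadush, Ma, Natura and Végh [4] showed that the resulting method is nearly optimal, instance by instance, in the narrow $\ell_2$ neighborhood. Our results show that the longest step is very far from optimal in the setting of [16].

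Several ingredients have precedents. Weights are raised to permit longer steps in [11, 12]. Our averaging of feasible points is related to the max central path of [3]. Repeated constraints are used in [5]. Tridiagonal examples along which progress spreads slowly are classical for first order methods [14]. There the limit comes from the information available to the method, whereas the greedy algorithm sees all the data.

## 2. Steps of bounded angle

### 2.1. Definitions and motivation

For positive $z$ and displacements $h=(h_x,h_s)$ and $h'=(h_x',h_s')$, put

$$\langle h,h'\rangle_z=h_x^{\mathrm T}D^{-2}h_x'+h_s^{\mathrm T}D^2h_s',\qquad\|h\|_z^2=\langle h,h\rangle_z.$$

Primal and dual displacements within $\mathcal F$ are orthogonal. Hence $g$ is affine on $\mathcal F$, and $t\|p\|=\|\hat z-z\|_z$.

We call a step a *$\kappa$-step* if $\|p\|\le\kappa\|v\|$, that is, if

$$\|\hat z-z\|_z\le\kappa\,\frac{g(z)-g(\hat z)}{\sqrt{g(z)}}.\tag{3}$$

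Equivalently, the angle between $p$ and the affine scaling direction $-v$ has cosine at least $1/\kappa$. A sequence of consecutive $\kappa$-steps is a *$\kappa$-run*.

### 2.2. Basic properties of chords

**Lemma 2.1.** *Each $v_i(z)$ is concave on $\mathcal F$. For every $f\ge0$, the function $\|v(z)-f\|^2$ is convex on $\mathcal F$.*

**Proof:** The geometric mean is concave, and $\|v(z)-f\|^2=g(z)-2f^{\mathrm T}v(z)+\|f\|^2$. □

The next lemma compares the local length of a chord with the distance between its end points in the $v$-space. At an interior point of the chord, the comparison does not depend on the dimension or on centrality.

**Lemma 2.2.** *Let $z,\hat z\in\mathcal F$ with $z>0$, and put $h=\hat z-z$ and $\Delta=\|\hat v-v\|$. Then*

*(a) $\|h\|_z\le\Delta\,(2+\Delta/\min_iv_i)$;*

*(b) $\|h\|_{z+\rho h}^2\le2\Delta^2/(\rho(1-\rho))$ for $0<\rho<1$.*

**Proof:** Let $\phi_i=\sqrt{\hat x_is_i}$ and $\psi_i=\sqrt{x_i\hat s_i}$. From $h_x^{\mathrm T}h_s=0$ we get $\|\phi\|^2+\|\psi\|^2=\|v\|^2+\|\hat v\|^2$. Since $\phi_i\psi_i=v_i\hat v_i$, it follows that $\|\phi-\psi\|=\Delta$.

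For $\bar z=z+\rho h$ with $0\le\rho<1$, orthogonality also gives

$$\|h\|_{\bar z}^2=\sum_i\frac{(\bar s_i(h_x)_i-\bar x_i(h_s)_i)^2}{\bar x_i\bar s_i}=\sum_i(\phi_i-\psi_i)^2\,\frac{(\phi_i+\psi_i)^2}{\bar x_i\bar s_i}.\tag{4}$$

Part (a) now follows from $(\phi_i+\psi_i)^2\le\Delta^2+4v_i(v_i+\Delta)=(2v_i+\Delta)^2$. Part (b) follows from $\bar x_i\bar s_i\ge\rho(1-\rho)(\phi_i^2+\psi_i^2)$. □

### 2.3. The neighborhood is one-sided

**Lemma 2.3.** *Let $0\ne v\in\mathcal N(\theta,\beta)$ and $v_i>3\|v\|/\sqrt n$. Then $\theta<1$. Moreover, for any $j\ne i$, moving a sufficiently small amount from $v_i^2$ to $v_j^2$ gives a vector $v'\in\mathcal N(\theta,\beta)$.*

**Proof:** Scale so that $\|v\|=\sqrt n$. By [16, Lemmas 2.3 and 2.4], the projection of $v$ on $\mathcal C(\theta)$ is a positive multiple of a vector

$$f=\max(\theta e,\theta v/\xi),\qquad\|f\|=\sqrt n,\qquad\theta\le\xi\le\max_lv_l.$$

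We have $\|f-v\|\le\sqrt n\tan\angle(f,v)\le\sqrt2$. This excludes $\theta=1$, where $f=e$. Considering the largest component of $v$, we also get $\xi-\theta\le\sqrt2$. Hence $v_i>\xi$.

If $v_j\ge\xi$, then $f'=\max(\theta e,\theta v'/\xi)$ has norm $\sqrt n$, lies in $\mathcal C(\theta)$ and satisfies $f'^{\mathrm T}v'=f^{\mathrm T}v$. If $v_j<\xi$, then $f^{\mathrm T}v'$ initially grows with the amount moved, at the rate $(\theta/v_j-\theta/\xi)/2>0$. In both cases the angle with $\mathcal C(\theta)$ does not increase. □

## 3. Optimal directions

### 3.1. A backward construction

We build a run from its end. Each intermediate iterate is placed inside the chord that joins a suitable center to the next iterate, so that Lemma 2.2(b) applies.

**Theorem 3.1.** *Let $0<\theta<1$, let $K\ge1$ be an integer, and suppose that $R:=n^{1/(2K)}\ge30/(1-\theta)$. From every positive $z^0$ in $\mathcal C(\theta)$ there is a $(34R/\theta)$-run $z^0,\dots,z^K$ in $\mathcal C(\theta)$ with $z^K$ optimal. All its segments except possibly the last lie entirely in $\mathcal C(\theta)$. All its steps except possibly the first satisfy $t\ge t^*/2$.*

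**Proof:** Scale the problem so that $\|v^0\|=1$. Put

$$\tau_k=R^k/\sqrt n,\qquad\rho=1/(2R^2),\qquad\nu_0=1,\qquad\nu_k=1-\tau_k+3\tau_0\quad(k\ge1).$$

Note that $\tau_K=1$ and that $\nu_k$ is decreasing. Let $z^K$ be an optimal pair. For $k=K-1,\dots,1$, let $i_k$ be the index of a smallest component of $v^{k+1}$, and define

$$f^k=(1-2\tau_k)v^0+\tau_k\frac e{\sqrt n}+3\tau_0e_{i_k},\qquad z^k=(1-\rho)z[f^k]+\rho z^{k+1}.$$

Then $\|f^k\|\le\nu_k$ and $\|f^k-v^0\|\le\sqrt5\tau_k+3\tau_0\le\sqrt8\tau_k$. Backward induction, using Lemma 2.1 and $8+16\rho R^2=16$, yields

$$\|v^k\|\le\nu_k,\qquad\|v^k-v^0\|\le4\tau_k\qquad(0\le k\le K).\tag{5}$$

*Membership.* We claim that

$$\sqrt n\,v^k\ge\theta(\nu_k+\tau_k/R)e\qquad(1\le k<K).\tag{6}$$

By backward induction we may use $\sqrt n\,v^{k+1}\ge\theta(1-\tau_{k+1})e$, which is trivial for $k+1=K$. Concavity then gives

$$\sqrt n\,v_i^k\ge\theta(1-\tau_k)+(1-\rho)(1-\theta)\tau_k-\rho\tau_{k+1}\ge\theta(1-\tau_k)+14\tau_k/R.$$

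This implies (6), because $\tau_0\le\tau_k/R$.

Now let $z=(1-\alpha)z^k+\alpha z^{k+1}$ with $k\le K-2$ and $0\le\alpha\le1$. Put $\nu=(1-\alpha)\nu_k+\alpha\nu_{k+1}\ge1/2$. By (5) we have $g(z)\le\nu^2+\alpha\tau_{k+1}^2$. Since $\tau_{k+1}\le1/R$, this gives $\|v(z)\|\le\nu+\alpha\tau_{k+1}/R$. By (6) and concavity, $\sqrt n\,v(z)\ge\theta(\nu+\alpha\tau_{k+1}/R)e$. Hence $v(z)\in\mathcal C(\theta)$.

*Norms of the directions.* For $0\le k<K$, (5) gives

$$g(z^k)-g(z^{k+1})\ge1-8\tau_k-\nu_{k+1}\ge\tau_{k+1}/2.$$

For $k\ge1$ we have $z^{k+1}-z^k=(1-\rho)(z^{k+1}-z[f^k])$. Lemma 2.2(b) therefore yields

$$\|z^{k+1}-z^k\|_{z^k}\le\sqrt{2/\rho}\,\|v^{k+1}-f^k\|\le2R(4\tau_{k+1}+3\tau_k)\le9R\tau_{k+1}.$$

For $k=0$, Lemma 2.2(a) yields

$$\|z^1-z^0\|_{z^0}\le4\tau_1(2+4R/\theta)\le17R\tau_1/\theta.$$

As $g(z^k)\le1$, condition (3) holds with $\kappa=34R/\theta$.

*Step lengths.* For $k\ge1$ and $i=i_k$ we have $v_i^k\ge3(1-\rho)\tau_0\ge2\tau_0\ge2v_i^{k+1}$. So the step at least halves $x_i$ or $s_i$, and $t^*\le2t$. □

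The generic algorithm permits a segment to leave the neighborhood between its end points. By [2], some exception of this kind is unavoidable in Theorem 3.1.

### 3.2. An execution of the generic algorithm

**Corollary 3.1.** *Fix $\theta,\beta\in(0,1)$. From every positive $z^0$ in $\mathcal C(\theta)$, the generic algorithm has an execution that satisfies (2) and reaches an optimal pair in $\mathcal O(\log n)$ iterations. The constants depend only on $\theta$ and $\beta$.*

**Proof:** If $n$ is bounded, we step directly to an optimal pair. Then $t=1$, $t_L=0$ and $\|p\|\le(2+\sqrt n/\theta)\|v\|$ by Lemma 2.2(a).

So let $n$ be large. Put $R_0=30/(1-\theta)$ and apply Theorem 3.1 with $K=\lfloor\ln n/(2\ln R_0)\rfloor\ge2$, so that $R_0\le R\le R_0^2$. Only the first step may be too short for the generic algorithm. We replace it by two steps, keeping the notation of the last proof and writing $\tau=\tau_0=1/\sqrt n$.

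Choose $i$ with $v_i^1\le\tau$, and $j\ne i$ with $v_j^0\le2\tau$. By (5), $v_i^0=\mathcal O(\tau)$. Starting from $(1-2\tau)v^0+\tau e/\sqrt n$, reset component $i$ to $2\tau$ and component $j$ to $\theta\tau$, and call the result $f$. Obtain $f'$ from $f$ by lowering component $j$ to $\theta(1-2\beta/3)\tau$.

The norms of $f$ and $f'$ lie between $1-2\tau-\mathcal O(\tau^2)$ and $1-\tau+\mathcal O(\tau^2)$. Hence $f\in\mathcal C(\theta)$. Since $\|f-f'\|=2\beta\theta\tau/3$, we also have $f'\in\mathcal N(\theta,\beta)$.

Both steps $z^0\to z[f']\to z^1$ have length $\Theta(\tau)$ and move by $\mathcal O(\tau)$ in the $v$-space. By Lemma 2.2(a), both have $\|p\|=\mathcal O(1)$.

The first step has $t_L=0$. If a step of twice its length is feasible, then by concavity it gives $v_j\le\theta(1-4\beta/3)\tau$. By (1), this point is outside $\mathcal N(\theta,\beta)$ for large $n$. In either case $t(\theta,\beta)\le2t$.

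The second step at least halves $v_i$, so $t^*\le2t$. Moreover, (5) and (6) give

$$f'+tp/2\ge v^1\ge\theta(\nu_1+\tau)e/\sqrt n,\qquad\|f'+tp/2\|^2=g(z^1)+t^2\|p\|^2/4\le\nu_1^2+\mathcal O(\tau^2).$$

Therefore $f'+tp/2\in\mathcal C(\theta)$, and $t_L\le t/2=\mathcal O(1/\sqrt n)$. □

## 4. A family of linear programs

### 4.1. Definition of the chain

Let $2\le M<n$, $N=n-M$ and $1\le\ell_1\le\dots\le\ell_M$. Put $w_0^0=1/\ell_1$, $w_i^0=1/\ell_i$ for $1\le i\le M$, and $w_{M+1}^0=0$. Define

$$q_i=\ell_i+w_{i-1}^0-w_{i+1}^0\in[\ell_i,\ell_i+1/\ell_1],\qquad H=\sqrt N+1/\ell_1.$$

The *chain* has $M$ complementary pairs $(w_i,r_i)$, called *links*, and $N$ further pairs $(u_l,\sigma_l)$. These variables are nonnegative. With a free variable $w_0$ and with $w_{M+1}=0$, the constraints are

$$r_i=q_i+w_{i+1}-w_{i-1}\quad(1\le i\le M),\qquad u_l=H-w_0\quad(1\le l\le N),\qquad\sum_l\sigma_l=H-w_1.\tag{7}$$

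The vector $x$ consists of $u$, the $w_i$ with even $i\ge2$ and the $r_i$ with odd $i$. The vector $s$ consists of their partners.

By (7), $x$ and $s$ range independently over affine spaces of dimensions $1+\lfloor M/2\rfloor$ and $N-1+\lceil M/2\rceil$, which add up to $n$. These spaces are orthogonal, because any displacement satisfies

$$\sum_i\Delta w_i\Delta r_i=-\Delta w_0\Delta w_1=-\sum_l\Delta u_l\Delta\sigma_l.$$

So (7) describes a pair (P), (D). The matrix $A$ can be taken to have entries $0,\pm1$.

All runs on a chain start from the pair $z^0$ given by $w=w^0$, $r_i=\ell_i$, $u_l=\sqrt N$ and $\sigma_l=1/\sqrt N$. It is central, with $v^0=e$ and $g(z^0)=n$. On $\mathcal F$ we have

$$g=H^2-H(w_0+w_1)+\Phi,\qquad\Phi:=\sum_{i=1}^Mq_iw_i=w_0w_1+\sum_{i=1}^Mw_ir_i.\tag{8}$$

One may picture $w_i$ as the height of a link above a floor. To reduce the gap, the ends $w_0$ and $w_1$ must be raised, and this lifts one link after another.

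**Lemma 4.1.** *For $1\le j<M$, put $B_j=q_1+\dots+q_j+w_j+w_{j+1}$. On $\mathcal F$, each of $w_0$, $w_1$ and $w_0+w_1$ is at most $B_j$, and $n-g\le M+HB_j$.*

**Proof:** Add the inequalities $r_i\ge0$ over the odd $i\le j$, over the even $i\le j$, and over all $i\le j$. Then use (8) and $H^2\ge n-M$. □

### 4.2. A lower bound for all directions

**Theorem 4.1.** *Let $K\ge1$ and $1\le\kappa\le n^{1/(2K)}/1200$. There is a chain on which every $\kappa$-run of $K$ steps from $z^0$ ends with $g(z^K)\ge0.81\,g(z^0)$. No neighborhood is imposed on the iterates.*

**Proof:** Take $M=K+1$ and $\ell_i=\sqrt M(40\kappa)^i$, and put $\ell_0=\sqrt M$. Then $\ell_K\le\sqrt n/20$, $M\le n/400$ and $0.99\sqrt n\le H\le1.01\sqrt n$. Furthermore,

$$B_j\le1.5\,\ell_j+\Phi/\ell_j\qquad(1\le j\le K).\tag{9}$$

We prove by induction that $\Phi(z^k)\le2\ell_k^2$. This holds for $k=0$ by (8). It implies that at $z^k$

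$$g\ge0.81n,\qquad|w_0|,\ w_1\le4\ell_k,\qquad\sum_iw_ir_i\le18\ell_k^2.\tag{10}$$

For $k=0$ this is clear. For $k\ge1$ we have $B_k\le3.5\ell_k$, and $g\le n$ gives $w_0+w_1\ge-M/H$. So (10) follows from Lemma 4.1 and (8). In particular, the induction will prove the theorem.

Let $k<K$, $h=z^{k+1}-z^k$ and $\hat\Phi=\Phi(z^{k+1})$. Evaluate all other quantities at $z^k$, and put $U=H-w_0$ and $W=H-w_1$. By (10), $1/2\le U/W\le2$. Since $\Phi$ is linear, its increment is the derivative of the last expression in (8):

$$\hat\Phi-\Phi=w_1\Delta w_0+w_0\Delta w_1+\sum_i(r_i\Delta w_i+w_i\Delta r_i).$$

The pairs $(u_l,\sigma_l)$ contribute at least $(W/U)(\Delta w_0)^2+(U/W)(\Delta w_1)^2$ to $\|h\|_{z^k}^2$. The Cauchy–Schwarz inequality thus gives

$$\hat\Phi-\Phi\le\Big(w_1^2\frac UW+w_0^2\frac WU+2\sum_iw_ir_i\Big)^{1/2}\|h\|_{z^k}\le10\ell_k\|h\|_{z^k}.$$

On the other hand, (3), Lemma 4.1 and (9) give

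$$\|h\|_{z^k}\le\kappa\,\frac{n-g(z^{k+1})}{0.9\sqrt n}\le2\kappa\big(\ell_{k+1}+\hat\Phi/\ell_{k+1}\big).$$

Since $20\kappa\ell_k=\ell_{k+1}/2$, we obtain $\hat\Phi\le2\ell_k^2+\ell_{k+1}^2/2+\hat\Phi/2$. Hence $\hat\Phi\le2\ell_{k+1}^2$. □

**Corollary 4.1.** *Let $0<\theta<1$ and $\theta\kappa/34\ge(30/(1-\theta))^2$. From every positive pair in $\mathcal C(\theta)$, some $\kappa$-run in $\mathcal C(\theta)$ reaches an optimal pair in*

$$\left\lceil\frac{\ln n}{2\ln(\theta\kappa/34)}\right\rceil$$

*steps. For some problem and central start, every $\kappa$-run needs more than $\ln n/(2\ln(1200\kappa))$ steps to halve the gap.*

**Proof:** Let $K$ be the displayed number. If $K=1$, use Lemma 2.2(a). Otherwise $(\theta\kappa/34)^{1/2}\le n^{1/(2K)}\le\theta\kappa/34$, and Theorem 3.1 applies. The last statement follows from Theorem 4.1. □

### 4.3. Chains with equal links

From now on we use the *uniform chain*, with $M=\lceil\sqrt n\rceil$ and all $\ell_i$ equal to a number $\ell$, where $1000\le\ell\le\sqrt n/100$.

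A link is *low* if $w_i\le20/\ell$. An integer $J\ge1$ is a *front* of $z$ if all links $i\ge J$ are low. For a step from $z$ to $\hat z$ we write

$$\delta_i=\hat w_i-w_i,\qquad\chi_i=w_i/r_i,\qquad\lambda=\|\hat z-z\|_z/\ell^2.$$

If $J$ is a front of $z$, then

$$|r_i-\ell|\le21/\ell\ \text{ and }\ \chi_i\le40/\ell^2\ \text{ for }i>J,\qquad\sum_{i>J}\delta_i^2\le40\lambda^2\ell^2.\tag{11}$$

For a run, let $\lambda_k$ belong to the step from $z^k$ to $z^{k+1}$. Given a constant $C_1\ge2$, define

$$J_0=1,\qquad J_{k+1}=J_k+\lceil C_1(1+\lambda_k)\rceil.\tag{12}$$

A run is slow if its front advances no faster than this.

**Lemma 4.2.** *Let $\ell\ge1000C_1\kappa$. Consider a $\kappa$-run in which $J_k$ is a front of $z^k$ whenever $g(z^k)>n/2$. Then the run needs at least $\sqrt n/(8(C_1+3)\ell)$ steps to halve the gap.*

**Proof:** Let $K$ be the first index with $g(z^K)\le n/2$. By (3), each step has $\|\hat z-z\|_z\le2\kappa(\|v\|-\|\hat v\|)$. Therefore

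$$\sum_k\lambda_k\le\frac{2\kappa\sqrt n}{\ell^2}\le\frac{\sqrt n}{500C_1\ell}.$$

Put $j=J_{K-1}+1$ and suppose that $j\le\sqrt n/(4\ell)$. By (11), at $z^K$ we have

$$B_j\le j(\ell+1/\ell)+40/\ell+13\lambda_{K-1}\ell\le0.3\sqrt n.$$

Lemma 4.1 then gives $g(z^K)>n/2$, a contradiction. Hence

$$\frac{\sqrt n}{4\ell}<j\le2+(C_1+1)K+\frac{\sqrt n}{500\ell},$$

and the claim follows. □

**Theorem 4.2.** *For all $n$ and $\kappa\ge1$ there are a problem and a central start with the following property. Every $\kappa$-run whose iterates satisfy $\max_ix_is_i\le9x^{\mathrm T}s/n$ needs $\Omega(\sqrt n/\kappa)$ steps to halve the gap. This applies to all $\kappa$-runs in $\mathcal N(1,\beta)$.*

**Proof:** Take the uniform chain with $C_1=26$ and $\ell=1000C_1\kappa$. If $\ell>\sqrt n/100$, the bound is trivial for any problem.

Let $J$ be a front of $z$. A link $i$ that is not low in $\hat z$ has $\hat r_i<\ell/2$, because $\hat w_i\hat r_i\le9$. Then $\hat w_{i-1}\ge\hat w_{i+1}+\ell/2$, so link $i-1$ is not low either. Consequently, if link $j>J+1$ is not low, then $\hat w_{J+1}\ge(j-J-1)\ell/4$. By (11), this forces $j\le J+2+26\lambda$.

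So Lemma 4.2 applies. The last assertion follows from Lemma 2.3. □

## 5. The greedy algorithm

For $\theta<1$, a run is allowed to raise links long before it has to. We will show that the following algorithm fails to exploit this.

**Algorithm G.**

*Input:* parameters $0<\theta\le1$, $0\le\beta<1$ and $\kappa\ge2$, and a positive pair $z^0$ in $\mathcal N(\theta,\beta)$.

**Step 0** Let $k=0$.

**Step 1** Terminate if $g(z^k)$ is small enough.

**Step 2** Among all $\kappa$-steps from $z^k$ that end in $\mathcal N(\theta,\beta)$, take a longest one, breaking ties arbitrarily. Call its end point $z^{k+1}$.

**Step 3** Increase $k$ by one and go to Step 1.

From a given point, the greedy step is at least as long as any $\kappa$-step of the generic algorithm. No condition on $t_L$ is imposed. For $\beta=0$ we have $t_L=0$ anyway, and for every $\beta$ the following lemma makes such a condition unnecessary.

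**Lemma 5.1.** *Step 2 is well defined and gives $t\ge\tau:=\kappa/(\kappa+\sqrt n/\theta_*)$.*

**Proof:** The step to $z[(1-\tau)v]$ ends in $\mathcal N(\theta,\beta)$ and has length $\tau(2-\tau)$. By (1) and Lemma 2.2(a), it satisfies (3) if $2+\tau\sqrt n/\theta_*\le\kappa(2-\tau)$. This is equivalent to $\kappa\ge2$. A longest step exists by compactness. □

### 5.1. Optimality conditions

**Lemma 5.2.** *Consider a greedy step from $z$ to $\hat z$ with $g(\hat z)>0$. There are $\gamma\in\Re^n$ and $\Lambda\ge0$ such that*

*(a) $\langle\hat z-z,h\rangle_z=\sum_i\gamma_i(\hat s_i(h_x)_i+\hat x_i(h_s)_i)$ for every $h$ parallel to $\mathcal F$;*

*(b) $\gamma_i\ge-\Lambda$ for all $i$, with equality if $\hat v_i>3\|\hat v\|/\sqrt n$;*

*(c) $\Lambda\le\|\gamma\|_\infty\le\eta(1+\eta)$, where $\eta=\|\hat z-z\|_z/\min_i\hat v_i$.*

**Proof:** By (1), $\hat z$ is positive. Use the products $\pi_i=x_i's_i'$ as coordinates for positive pairs $z'$. Let $\gamma$ be the gradient of $\frac12\|z'-z\|_z^2$ in these coordinates at $\hat z$, and put $\Lambda=-\min_i\gamma_i$. Then (a) is the chain rule.

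If $\gamma>0$, shrinking all products by a common factor would reduce both the gap and the distance to $z$, giving a longer $\kappa$-step. So $\Lambda\ge0$.

Suppose that $\hat v_i>3\|\hat v\|/\sqrt n$ and $\gamma_j<\gamma_i$. The transfer of Lemma 2.3 preserves the gap and makes (3) strict. A slight shrinking of all products then gives a longer $\kappa$-step. This proves (b).

For (c), let $\phi$ and $\psi$ be as in Lemma 2.2. By (4), $|\phi_j^2-\psi_j^2|\le v_j\|\hat z-z\|_z$. Dividing by $\phi_j\psi_j=v_j\hat v_j$ shows that $\phi_j/\psi_j$ and $\psi_j/\phi_j$ are at most $1+\eta$. Hence $\|h\|_z\le(1+\eta)\|h\|_{\hat z}$ for all $h$. The vector $h=\partial z'/\partial\pi_i$ at $\hat z$ has $\|h\|_{\hat z}=1/\hat v_i$. Therefore $|\gamma_i|=|\langle\hat z-z,h\rangle_z|\le\eta(1+\eta)$. □

### 5.2. Analysis concerning one step

Below, $C$ denotes positive constants that depend only on $\theta_*$ and may change from line to line. We assume that $\ell$ is sufficiently large in terms of $\theta_*$.

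Consider a greedy step on the uniform chain with $n\ge g(z)>g(\hat z)>n/2$, and let $J$ be a front of $z$. By (1), all products at $z$ and $\hat z$ are at least $\theta_*^2/2$. Together with (11) and Lemma 5.2(c), this gives

$$w_i\ge1/(C\ell)\ \text{ for links }i>J,\qquad\|\gamma\|_\infty\le C\ell^4(1+\lambda)^2.\tag{13}$$

From here on, subscripts refer to links, and quantities with a subscript beyond $M$ are zero. Put $\zeta_i=\gamma_i+\Lambda\ge0$. By Lemma 5.2(b),

$$\zeta_i>0\quad\Longrightarrow\quad\hat w_i\hat r_i\le9.\tag{14}$$

For $2\le i\le M$, apply Lemma 5.2(a) to the displacement that raises $w_i$ and $r_{i-1}$ by one and lowers $r_{i+1}$ by one. We obtain

$$G_i:=\frac{\delta_i}{\chi_i}+\chi_{i-1}(\delta_i-\delta_{i-2})+\chi_{i+1}(\delta_i-\delta_{i+2})=\gamma_i\hat r_i+\gamma_{i-1}\hat w_{i-1}-\gamma_{i+1}\hat w_{i+1}.\tag{15}$$

In view of (7), this is the same as

$$G_i+\Lambda q_i=\zeta_i\hat r_i+\zeta_{i-1}\hat w_{i-1}-\zeta_{i+1}\hat w_{i+1}.\tag{16}$$

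Call link $i$ *taut* if $\hat r_i\le\ell/4$. In that case $\hat w_{i-1}\ge\hat w_{i+1}+3\ell/4$. The *tension* $T_i$ is $\zeta_i\hat w_i$ for a taut link and zero otherwise. We first show that only tension can lift a link beyond the front.

**Lemma 5.3.** *If $j\ge J+3$, $\hat w_j>40/\ell$ and $\hat w_{j+2}\le\hat w_j$, then*

$$T_{j-1}+9T_j/\hat w_j^2\ge T_{j+1}+\ell/4.$$

**Proof:** We have $\delta_j>20/\ell$, $\delta_j-\delta_{j-2}=\hat r_{j-1}-r_{j-1}\ge-2\ell$ and $\delta_j-\delta_{j+2}\ge-20/\ell$. By (11), the left side of (16) for $i=j$ is therefore at least $\ell/2-C/\ell+\Lambda\ell$.

If $\zeta_j>0$, then link $j$ is taut by (14). In all cases, then, $\zeta_j\hat r_j\le9T_j/\hat w_j^2$. Also, $\zeta_{j+1}\hat w_{j+1}\ge T_{j+1}$. It thus suffices to show that

$$\zeta_{j-1}\hat w_{j-1}\le T_{j-1}+C(1+\Lambda)/\ell.$$

This is trivial unless $\zeta_{j-1}>0$ and link $j-1$ is not taut. In that case $\hat w_{j-1}<36/\ell$ by (14). Hence link $j$ is not taut, and $\zeta_j=0$. Since $\delta_{j-1}<36/\ell$ and $\delta_{j-3},\delta_{j+1}\ge-20/\ell$, (11) and (13) give $G_{j-1}\le C\ell$. Now (16) for $i=j-1$ yields $\zeta_{j-1}\ell/4\le C\ell(1+\Lambda)$, as required. □

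**Lemma 5.4.** *Every link $j$ with $\hat w_j>40/\ell$ satisfies $j\le J+C(1+\lambda)$.*

**Proof:** Let $j$ be the last such link, and assume that $j\ge J+3$. By Lemma 5.3, some $i\in\{j-1,j\}$ has $T_i\ge1/(8\ell)$.

We follow the tension back to the front. Starting from $(i,1)$, we walk through pairs $(i,m)$ that satisfy

$$T_i>0,\qquad\hat w_{i-1}\ge3m\ell/4.$$

As long as $i\ge J+4$, Lemma 5.3 applies to link $i-1$, since link $i$ is taut. It gives

$$T_{i-2}+\frac{16}{m^2\ell^2}\,T_{i-1}\ge T_i.$$

If $T_{i-2}\ge(1-1/(4m^2))T_i$, we move to $(i-2,m+1)$. Otherwise $T_{i-1}\ge\ell^2T_i/64$, and we *restart* at $(i-1,1)$. Both moves preserve the stated properties. The walk ends at $i=J+2$ or $i=J+3$.

Suppose that there are $Q$ restarts. They divide the walk into $Q+1$ stretches. Within a stretch the tension falls by at most a factor two, because $\sum_m1/(4m^2)<1/2$. So the final tension is at least

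$$\frac1{16\ell}\Big(\frac{\ell^2}{128}\Big)^Q\ge\frac{\ell^{Q-1}}{16}.$$

By (11) and (13), it is at most $2\|\gamma\|_\infty\hat w_i\le C\ell^5(1+\lambda)^3$. Hence $Q\le7+\ln(1+\lambda)$.

Each pair $(i,m)$ of the walk has $i-1>J$ and $\delta_{i-1}\ge m\ell/2$. A stretch of $m$ pairs therefore contributes at least $m^3\ell^2/12$ to the sum in (11), so that $m\le8\lambda^{2/3}$. The walk thus has at most $8(Q+1)\lambda^{2/3}\le C(1+\lambda)$ pairs. Each move lowers $i$ by at most two, and the lemma follows. □

Farther out, the relative changes $a_i:=\delta_i/w_i$ are close to the multipliers.

**Lemma 5.5.** *There is a constant $C_1\ge2$, depending only on $\theta_*$, such that the following holds for $\hat J=J+\lceil C_1(1+\lambda)\rceil$. All links $i\ge\hat J-2$ satisfy*

$$\hat w_i\le40/\ell,\qquad1/C\le1+a_i\le C,\qquad|\gamma_i|\le C,\tag{17}$$

*and all links $i\ge\hat J$ satisfy*

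$$|a_i-\gamma_i|\le\frac C{\ell^2}\sum_{|j-i|\le2}(|a_j|+|\gamma_j|).\tag{18}$$

**Proof:** By Lemma 5.4, there is a $J'$ with $J<J'\le J+C(1+\lambda)$ such that $\hat w_i\le40/\ell$ and $|\hat r_i-\ell|\le41/\ell$ for all links $i\ge J'$. For these links, both $w_i$ and $\hat w_i$ lie between $1/(C\ell)$ and $40/\ell$. This bounds $1+a_i$.

For $i\ge J'+2$, substitute $\delta_i/\chi_i=r_ia_i$ in (15) and divide by $\ell$. Using (11), we get (18).

Let $\Gamma_i=\max_{j\ge i}|\gamma_j|$. By (18), $\Gamma_i\le C+\Gamma_{i-2}/\ell$ for $i\ge J'+2$. Starting from (13) and iterating $5+\lceil\ln(1+\lambda)\rceil$ times, we arrive at $\Gamma_i\le C$. □

### 5.3. Analysis concerning many steps

Lemma 5.5 lets the bound on the height double in one step, so it cannot simply be iterated. We must show that the errors in (18) do not accumulate, although a link may move up and down many times. The reason is that downward moves are controlled by $\Lambda$, and the same $\Lambda$ pushes down every link with a large product.

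**Lemma 5.6.** *Run Algorithm G on the uniform chain, and define $J_k$ by (12) with the constant $C_1$ of Lemma 5.5. Then $J_k$ is a front of $z^k$ whenever $g(z^k)>n/2$.*

**Proof:** The claim holds for $k=0$. Suppose that it holds up to $k$, and that $g(z^{k+1})>n/2$. Lemma 5.5 then applies to each step $m\le k$, from $z^m$ to $z^{m+1}$, with $\hat J=J_{m+1}$. We denote the quantities of that step by $a^m$, $\gamma^m$ and $\Lambda_m$.

Fix a link $i\ge J_{k+1}$. Let $k_0\le k+1$ be the last index with $w_i^{k_0}r_i^{k_0}\le9$. It exists because $v^0=e$. We have $r_i^{k_0}\ge\ell/2$, by (17) if $k_0\ge1$. Therefore $w_i^{k_0}\le18/\ell$, and we may assume that $k_0\le k$. By Lemma 5.2(b),

$$\gamma_i^m=-\Lambda_m\qquad(k_0\le m\le k).\tag{19}$$

Put $\bar\Lambda=\sum_{m=k_0}^k\Lambda_m$. For each link $j$, define

$$I_j=\{m\mid k_0\le m\le k,\ J_{m+1}\le j\},\qquad Y_j=\sum_{m\in I_j}(|a_j^m|+|\gamma_j^m|),\qquad E_j=\sum_{m\in I_j}|a_j^m-\gamma_j^m|,$$

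and let $Y=\max_jY_j$.

Suppose that $|l-j|\le2$. Since the $J_m$ increase by at least two, $I_j\setminus I_l$ has at most one element $m$. For this element $l\ge J_{m+1}-2$, so (17) applies to link $l$. Summing (18) over $I_j$ therefore gives

$$E_j\le C(1+Y)/\ell^2.\tag{20}$$

Since $\gamma_j^m\ge-\Lambda_m$, the negative parts of the numbers $a_j^m$, $m\in I_j$, sum to at most $\bar\Lambda+E_j$. The set $I_j$ is an interval, so $\sum_{m\in I_j}\ln(1+a_j^m)$ telescopes. By (13) and (17), this sum is at most $C$. Also by (17), $a_j^m$ and $\ln(1+a_j^m)$ agree in sign and, up to a factor $C$, in size. It follows that

$$\sum_{m\in I_j}|a_j^m|\le C(1+\bar\Lambda+E_j),\qquad\text{and hence}\qquad Y_j\le C(1+\bar\Lambda+E_j).$$

With (20) this gives $Y\le C(1+\bar\Lambda)+CY/\ell^2$. As $\ell$ is large, we conclude that $Y\le C(1+\bar\Lambda)$.

Finally, $I_i$ contains all of $k_0,\dots,k$. By (19) and (20),

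$$\ln\frac{w_i^{k+1}}{w_i^{k_0}}\le\sum_{m=k_0}^ka_i^m\le-\bar\Lambda+\frac{C(1+\bar\Lambda)}{\ell^2}\le\ln\frac{10}9.$$

Thus $w_i^{k+1}\le20/\ell$. □

### 5.4. The main result

**Theorem 5.1.** *Fix $0<\theta\le1$ and $0\le\beta<1$, and let $\kappa\ge2$. On every problem, Algorithm G reduces the gap by a factor $\epsilon\in(0,1)$ within*

$$\Big\lceil\Big(1+\frac{\sqrt n}{\theta_*\kappa}\Big)\ln\frac1\epsilon\Big\rceil$$

*iterations. For all $n$ and $\kappa$ there are a problem and a central start for which it needs $\Omega(1+\sqrt n/\kappa)$ iterations to halve the gap, however ties are broken. The constant depends only on $\theta$ and $\beta$.*

**Proof:** The upper bound follows from Lemma 5.1.

For the lower bound, let $\ell=C_0\kappa$, where $C_0\ge1000C_1$ depends only on $\theta_*$ and is large enough for Sections 5.2 and 5.3. If $\ell>\sqrt n/100$, then $\sqrt n/\kappa$ is bounded, and it suffices that one iteration is always needed. Otherwise take the uniform chain. By Lemmas 5.6 and 4.2, halving the gap takes at least $\sqrt n/(8(C_1+3)C_0\kappa)$ iterations. □

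## 6. Concluding remarks

Take $\theta<1$ and a large constant $\kappa$. On the uniform chain, the longest steps need order $\sqrt n$ iterations to halve the gap. From the same start, with the same neighborhood and the same norm bound, other steps reach the optimum in $\mathcal O(\log n)$ iterations. So the conditions of [16] do not force $\sqrt n$ iterations, but a better search for the longest step cannot remove this factor. Theorem 4.2 shows what any fast run on such a chain must do: it has to let some products $x_is_i$ rise well above their average.

Our lower bounds concern one halving of the gap. We have not shown that Algorithm G needs the additional factor $\ln(1/\epsilon)$. Nor does Theorem 5.1 cover searches over smaller sets of directions, such as the two-parameter search of [16] or a search that enforces the condition on $t_L$ when $\beta>0$. Finally, the directions of Section 3 presuppose an optimal solution. It would be of interest to find classes of problems for which similar directions can be computed cheaply.
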